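# Debiasing Helps a Single Worker: Entrywise Accuracy and Asymptotic Normality of Surrogate Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate sketches were designed so that the average of many local Newton estimates converges to the exact step. We ask whether their unbiasedness is of any use when there is only one worker and nothing is averaged. We show that it reduces the required sketch size by a polynomial factor. Let $d_\lambda$ be the effective dimension. One surrogate leverage score sketch of size $m\gtrsim d_\lambda\log d_\lambda$ estimates any fixed linear functional of the solution with error $O(1/\sqrt m)$, relative to the largest rescaled residual and with no dimension factor. Just beyond this size, the error is asymptotically normal with the sandwich variance. The threshold $d_\lambda\log d_\lambda$ is sharp. For the same accuracy, i.i.d. sampling can require $d_\lambda^2$ rows, and $d_\lambda^{4/3}$ rows even with exact leverage scores, however the regularizer is scaled. We also obtain relative error guarantees in weighted $\ell_s$ norms for all $2\le s\le\infty$, and an entrywise convergence rate for the distributed Iterative Hessian Sketch. The proofs treat the sketch size as time: with scaled regularization, the local estimate is a martingale as rows are deleted.

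## 1 Introduction

We study the error of a Newton step, or of a regularized least squares solution, computed from a small sample of the rows of the data. Such an estimate is usually biased. For one machine the bias appears harmless, because in the norm induced by the Hessian it is smaller than the random fluctuation. It has therefore mostly been treated as an obstacle to distributed averaging, where $q$ workers reduce the fluctuation and leave the bias intact [22, 5]. Dereziński, Bartan, Pilanci and Mahoney [3] removed this obstacle with *surrogate sketches* and *scaled regularization*, which together make the local estimates exactly unbiased.

The picture changes if we want one coefficient, one prediction, or the largest prediction error. With $m$ rows in dimension $d$, the fluctuation has norm about $\sqrt{d/m}$, but it may be spread over $d$ directions. The bias has norm up to $d/m$, and all of it lies in one direction. For example, if the data are block diagonal, a functional that averages over the blocks is already an average of many small sketches. This suggests a question: *does debiasing make a single sketch more accurate, for every data matrix?*

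In this paper, we show that it does. Unbiasedness alone is not enough, since the error could still concentrate along a few directions. To rule this out, we place the surrogate sketches of all sizes on one probability space and follow the error as the sketch shrinks.

### 1.1 Root-$m$ Accuracy from One Surrogate Sketch

We first state the results for regularized least squares, and give the versions for Newton steps in Section 3. Let $A\in\mathbb R^{n\times d}$ have rows $a_i^\top$, let $b\in\mathbb R^n$ be arbitrary, and let $\lambda>0$. Define
$$x^*=\arg\min_x\ \tfrac12\|Ax-b\|^2+\tfrac\lambda2\|x\|^2,\qquad H=A^\top A+\lambda I,\qquad r=b-Ax^*.$$
The ridge leverage scores are $\ell_i=a_i^\top H^{-1}a_i$, and $d_\lambda=\sum_i\ell_i$. We write $\|u\|_{H^{-1}}^2=u^\top H^{-1}u$, and use $C,c>0$ for absolute constants.

Fix positive sampling probabilities $p_1,\dots,p_n$ and a size $m>d_\lambda$, and put $\gamma=m-d_\lambda$. The surrogate row sampling sketch $S$ of [3] takes a $\mathrm{Poisson}(\gamma)$ number of i.i.d. rows from $p$. It adds an independent determinantal set $D$, with $\Pr(D)\propto\det(A_DA_D^\top/\lambda)$, and rescales row $i$ by $1/\sqrt{mp_i}$. The local estimate is
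$$\hat x=\arg\min_x\ \tfrac12\|SAx-Sb\|^2+\tfrac{\lambda'}2\|x\|^2,\qquad \lambda'=\lambda\Big(1-\frac{d_\lambda}m\Big).\tag{1}$$

**Definition 1.** The coherence of the sampling scheme is $K=\max\{2,\max_i\ell_i/p_i\}$. For $y\in\mathbb R^n$, let
$$|y|_s=\Big(\sum_ip_i\,\big|y_i/\sqrt{p_i}\big|^s\Big)^{1/s},\qquad |y|_\infty=\max_i|y_i|/\sqrt{p_i}.$$

We always have $K\ge d_\lambda$, and approximate leverage score sampling gives $K=O(d_\lambda+1)$. The norm $|y|_2$ is the Euclidean norm. For uniform $p$, the norm $|y|_s$ is a multiple of the usual $\ell_s$ norm.

**Theorem 1.** *Let $\bar x$ be the average of $q\ge1$ independent copies of $\hat x$, and let $\delta\in(0,1)$. If $m\ge CK\log(Kq/\delta)$, then for each $u\in\mathbb R^d$, with probability at least $1-\delta$,*
$$|u^\top(\bar x-x^*)|\le C\,|r|_\infty\,\|u\|_{H^{-1}}\sqrt{\frac{\log(2/\delta)}{mq}}.$$

This is the bound one would expect if the residuals were independent noise, although here they are fixed and may depend on the rows in any way. Neither $n$, $d$ nor the condition number appears. When the residuals are spread out, so that $|r|_\infty=O(\|r\|)$, it improves by a factor $\sqrt{d_\lambda}$ on what follows from bounds in the Hessian norm.

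In Section 4 we identify the limit law, which shows that the rate is tight and lets each worker compute a confidence interval. A version of that result needs only four moments of the residuals. In Section 5 we show that neither the determinantal rows nor the logarithm can be dropped. Table 1 compares the resulting sketch sizes.

| | Sketch | Correction | Size for error $m^{-1/2}$ |
|---|---|---|---|
| [9] | i.i.d. rows | none | $\tilde O(d^2)$ |
| [2] | i.i.d. rows | subtract estimated bias | $\tilde O(d^{3/2})$ |
| [14] | i.i.d. rows | leverage reweighting | $\tilde O(d^{3/2})$, bias only |
| [12] | dense Gaussian | iterated bootstrap | $d^{1+\epsilon}$ |
| Thms. 1, 12 | surrogate rows | $\lambda(1-d_\lambda/m)$ | $\Theta(d_\lambda\log d_\lambda)$ |

*Table 1: Sketch sizes for root-$m$ accuracy in a fixed direction, when the coherence is of the order of the (effective) dimension. The settings differ: [9, 2] treat unregularized regression under moment assumptions, and [14] treats the inverse Hessian.*

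### 1.2 Entrywise Guarantees for Distributed Newton Method

Standard sketching guarantees preserve the residual in the $\ell_2$ norm. The surrogate sketch also preserves it in every stronger norm $|\cdot|_s$, at a size that is still nearly linear in $K$. The same mechanism makes the distributed Iterative Hessian Sketch (IHS) contract the largest prediction error. Let $\hat H=\frac\lambda{\lambda'}A^\top S^\top SA+\lambda I$, and let $g(x)$ be the gradient of the objective.

**Theorem 2.** *(a) Let $\epsilon\in(0,1]$. Suppose that $2\le s<\infty$ and $m\ge CK(s/\epsilon^2+\log K)$, or that $s=\infty$ and $m\ge CK\log(nK)/\epsilon^2$. Then with probability at least $0.9$,*
$$|A(\hat x-x^*)|_s\le\epsilon\,|Ax^*-b|_s.$$

*(b) Let $x_{k+1}=x_k-\frac1q\sum_{l=1}^q\hat H_{k,l}^{-1}\,g(x_k)$, with independent copies of $\hat H$ for all workers and iterations. If $\alpha\ge1$ and $m\ge C\alpha K\log(nKqk/\delta)$, then with probability at least $1-\delta$,*
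$$|A(x_k-x^*)|_\infty^2\le\Big(\frac1{\alpha q}\Big)^k\,|A(x_0-x^*)|_\infty^2.$$

Thus the rate $1/(\alpha q)$ of [3] holds in the maximum norm, with no prefactor. For i.i.d. sampling, part (a) with $s=\infty$ fails by a polynomial factor (Section 5).

### 1.3 Related Work

The closest results are those in Table 1. For misspecified least squares on $m$ i.i.d. observations, asymptotic normality holds when $d=o(\sqrt m)$, up to logarithms [9]. Chang, Kuchibhotla and Rinaldo [2] extend this to $d=o(m^{2/3})$ by estimating the leading bias term. Corrections of growing order, based on U-statistics, allow larger dimensions in related problems under further assumptions [11]. We leave the estimator unchanged and instead add $d_\lambda$ rows on average, chosen without looking at $b$. This requires access to $A$, so it is a guarantee for designed samples.

In the sketching literature, inversion bias has been reduced for sparse projections [4], Gaussian projections [18] and row sampling [14, 13]. Liu and Schäfer [12] use resampling to cancel higher order terms in sketched ridge regression. They obtain entrywise root-$m$ error for Gaussian sketches, and only bias bounds for row sampling. Price, Song and Woodruff [15] give entrywise bounds in terms of $\|r\|$ for sketches that mix the rows, and show that leverage score sampling does not achieve them. This is why a stronger norm of $r$ appears in Theorem 1.

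For determinantal designs, the mean and the expected loss are studied in [6, 7, 3]. Recent work [16, 17] gives covariance envelopes over worst-case responses, and exact risks for structured designs. We know of no earlier limit theorem for these estimators in growing dimension.

Our proofs borrow several ideas. Deleting a row with probability proportional to one minus its leverage is the reverse iterative sampling of Dereziński and Warmuth [6], who showed that it preserves the mean of the unregularized solution. Anari, Liu and Vuong [1] control marginal probabilities by a martingale argument along a similar process. Moving a spectral parameter so that a resolvent becomes a martingale is the method of characteristics in random matrix theory [21]. Theorem 2(a) is analogous to the annealed Calderón–Zygmund estimates of stochastic homogenization [8]. The main new ingredient is Lemma 6, which controls all the residuals along the deletion process.

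## 2 Surrogate Sketches as a Reverse Martingale

In this section, we couple the surrogate sketches of all sizes. We use whitened coordinates:
$$z_i=H^{-1/2}a_i/\sqrt{p_i},\qquad\Lambda=\lambda H^{-1},\qquad\text{so that}\quad\|z_i\|^2\le K,\quad \mathbb E_p[zz^\top]+\Lambda=I.$$
Here $\mathbb E_p$ averages over $i\sim p$. For a function $\rho$ on $[n]$, we write $\|\rho\|_s=(\mathbb E_p|\rho|^s)^{1/s}$.

Let i.i.d. indices from $p$ arrive at the times of a unit rate Poisson process, and let $\Pi_t$ be the multiset of arrivals up to time $t$. With an independent determinantal set $D$, define the multiset $X_t=D+\Pi_t$. Then $X_\gamma$ is the surrogate sketch of size $m$. For $j,k\in X_t$, put
$$Z_t=\frac1t\sum_{j\in X_t}z_jz_j^\top+\Lambda,\qquad h_{jk}=\frac1t\,z_j^\top Z_t^{-1}z_k,\qquad h_j=h_{jj}.$$

We run time *downwards*, with the filtration $\sigma(X_{t'}:t'\ge t)$. This filtration does not record which elements came from $D$.

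**Lemma 3.** *As $t$ decreases, $X_t$ is a Markov process in which each element $j$ is deleted at rate $(1-h_j)/t$. Moreover, for every function $\phi$ on $[n]$,*
$$\mathbb E\Big[\sum_{i\in D}\phi_i\,\Big|\,X_t\Big]=\sum_{j\in X_t}h_j\phi_j.$$

Given a function $\rho$, we define the error, the fitted values and the local residuals:
$$y_t=Z_t^{-1}\Big(\frac1t\sum_{j\in X_t}z_j\rho_j-\mathbb E_p[z\rho]\Big),\qquad f_j=z_j^\top y_t,\qquad\hat\rho_j=\rho_j-f_j.$$

**Lemma 4.** *As $t$ decreases, $y_t$ is a martingale with mean zero. When $j$ is deleted, it jumps by $-Z_t^{-1}z_j\hat\rho_j/(t(1-h_j))$.*

This is where scaled regularization enters. The local regularizer is proportional to $t$, and the drift caused by shrinking it exactly compensates the deletions. By Jensen's inequality, the expectation of any convex function of $\hat x$ is therefore nonincreasing in $m$.

From matrix concentration we need only a crude lower bound. Let $\mathcal E_t$ be the event that $Z_{t'}\succeq\frac12I$ for all $t'\ge t$.

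**Lemma 5.** *If $t\ge CK$, then $\Pr(\mathcal E_t^c)\le CKe^{-ct/K}$.*

The jumps of $y_t$ are proportional to the local residuals, which in turn depend on $y_t$. The next lemma shows that this feedback is stable.

**Lemma 6.** *Let $s\ge2$, $t_0\ge64sK$ and $\theta=8\sqrt{sK/t_0}$. Define*
$$M_j=\big(|\rho_j|^s+|f_j/\theta|^s\big)^{1/s},\qquad\Psi_t=\frac1t\sum_{j\in X_t}M_j^s.$$
*Then*
$$\mathbb E\big[\Psi_{t_0}\mathbf 1_{\mathcal E_{t_0}}\big]\le e^s\|\rho\|_s^s\qquad\text{and}\qquad\Pr\Big(\mathcal E_{t_0}\text{ and }\sup_{t\ge t_0}\Psi_t>e^{2s}\|\rho\|_s^s\Big)\le e^{-s}.$$

Because $y_t$ has no drift, the interaction between rows $j$ and $k$ enters only through $h_{jk}^2$. These squares have row sums at most $2K/t$ for every data matrix.

## 3 Error Bounds for the Newton Step

Consider an $\ell_2$-regularized sum of convex losses of linear predictors. At the current point $x$, its Hessian and gradient have the form $H=A^\top A+\lambda I$ and $g=A^\top b+\lambda x$, for suitable $A$ and $b$. The Newton direction is $\Delta=H^{-1}g$. For any fixed $r\in\mathbb R^n$, define
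$$\mathrm{err}(r)=\hat H^{-1}\Big(\frac1\gamma\sum_{j\in X_\gamma}\frac{a_jr_j}{p_j}-A^\top r\Big),\qquad\hat H=\frac1\gamma\sum_{j\in X_\gamma}\frac{a_ja_j^\top}{p_j}+\lambda I.$$
With $\rho_i=r_i/\sqrt{p_i}$, we have $H^{1/2}\mathrm{err}(r)=y_\gamma$ and $\|\rho\|_s=|r|_s$. Both estimators of [3] have an error of this form.

**Sketch-and-solve.** Here $\hat\Delta=\hat H^{-1}(\gamma^{-1}\sum_ja_jb_j/p_j+\lambda x)$. For $r=b-A\Delta$ we have $A^\top r=\lambda(\Delta-x)$, and hence $\hat\Delta-\Delta=\mathrm{err}(r)$. The same identity with $x=0$ shows that $\hat x-x^*=\mathrm{err}(b-Ax^*)$ in (1).

**Newton Sketch.** Here $\hat\Delta=\hat H^{-1}g$, so $\hat\Delta-\Delta=\hat H^{-1}(H-\hat H)\Delta=\mathrm{err}(-A\Delta)$.

The following result implies Theorems 1 and 2.

**Theorem 7.** *Fix $r\in\mathbb R^n$.*

*(a) If $m\ge CK\log(Kq/\delta)$, then for each $u$, the average of $q$ independent copies of $u^\top\mathrm{err}(r)$ has absolute value at most $C|r|_\infty\|u\|_{H^{-1}}\sqrt{\log(2/\delta)/(mq)}$ with probability at least $1-\delta$.*

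*(b) If $s\ge2$ and $m\ge CKs$, then*
$$\Big(\mathbb E\big[\,|A\,\mathrm{err}(r)|_s^s\,\mathbf 1_{\mathcal E_\gamma}\big]\Big)^{1/s}\le C\sqrt{\frac{sK}m}\,|r|_s.$$

## 4 Asymptotic Normality

We now compare the error with that of an oracle which knows $H$ and uses only the i.i.d. rows:
$$\xi=u^\top H^{-1}\Big(\frac1\gamma\sum_{j\in\Pi_\gamma}\frac{a_jr_j}{p_j}-A^\top r\Big).$$
This is a centered Poisson sum with variance $V/\gamma$, where
$$V=u^\top\Gamma u,\qquad\Gamma=H^{-1}\Big(\sum_i\frac{r_i^2}{p_i}a_ia_i^\top\Big)H^{-1}.$$

**Theorem 8.** *Let $s\ge4$, $\frac1s+\frac1{s'}=\frac12$ and $m\ge CKs$. Then*
$$\Big(\mathbb E\big[(u^\top\mathrm{err}(r)-\xi)^2\mathbf 1_{\mathcal E_\gamma}\big]\Big)^{1/2}\le C\,\frac{\sqrt{sK}}m\,B_s,\qquad B_s=|AH^{-1}u|_{s'}\,|r|_s.$$
*For $s=\max\{4,\log K\}$, we have $B_s\le e\,\|u\|_{H^{-1}}|r|_\infty$.*

Under i.i.d. sampling, the remainder of this linearization can be of order $K/m$. Theorem 8 replaces $K$ by its square root. The remainder then falls below $1/\sqrt m$ when $m\gg sK$, instead of $m\gg K^2$.

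A worker can estimate $V$ from its own sketch by
$$\hat V=\frac1\gamma\sum_{j\in X_\gamma}\frac{(a_j^\top\hat H^{-1}u)^2\,\hat r_j^2}{p_j^2},\qquad\hat r=r-A\,\mathrm{err}(r).$$
Indeed, $\hat r=b-A\hat\Delta$ for sketch-and-solve, and $\hat r=-A\hat\Delta$ for the Newton Sketch.

**Corollary 9.** *Consider a sequence of problems with $V>0$ and $m/K\to\infty$ that satisfies one of the following:*

1. *$m/(K\log K)\to\infty$ and $\|u\|_{H^{-1}}|r|_\infty=O(\sqrt V)$;*
2. *$m\ge CK\log K$ and $|AH^{-1}u|_5\,|r|_4=O(\sqrt V)$.*

*Then $\hat V/V\to1$ in probability, and $\sqrt{m/\hat V}\;u^\top\mathrm{err}(r)\to\mathcal N(0,1)$ in distribution.*

We also obtain the full covariance matrix, without conditioning on any event. Let $\kappa=\|H\|/\lambda$.

**Corollary 10.** *If $m\ge CK\log(\kappa K)$, then*
$$\big\|H^{1/2}\big(\gamma\,\mathrm{Cov}[\mathrm{err}(r)]-\Gamma\big)H^{1/2}\big\|\le C\,|r|_\infty^2\sqrt{\frac{K\log K}m}.$$

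Since $\mathrm{err}(r)$ has mean zero, dividing the covariance by $q$ gives the mean squared error of distributed averaging in every direction, for every number of workers.

## 5 Lower Bounds

The experiments in [3] show that scaled regularization removes much of the bias of i.i.d. sampling as well. Our first lower bound shows that it cannot give Theorem 1, even if $\lambda'$ is tuned after seeing the sample and the true solution. Let $\hat x(\lambda')$ solve the sketched problem in (1) with an arbitrary regularizer $\lambda'$, for a standard sketch of $m$ i.i.d. rows.

**Theorem 11.** *For every even $d$, there are a problem with $d_\lambda=d/2$ and two vectors $u_1,u_2$ with the following property. Let $k=1$ if $p$ is uniform, and $k=2$ if $p_i=\ell_i/d_\lambda$. In both cases $K\le d$ and $|r|_\infty\|u_l\|_{H^{-1}}\le1$. For $m\ge Cd$, with probability at least $0.9$,*
$$\inf_{\lambda'>0}\ \max_{l=1,2}\ \big|u_l^\top(\hat x(\lambda')-x^*)\big|\ \ge\ c\Big(\frac dm\Big)^k-\frac C{\sqrt m}.$$

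An error of $O(1/\sqrt m)$ therefore requires $m=\Omega(d^2)$ for uniform sampling and $m=\Omega(d^{4/3})$ for exact leverage scores. The second bound also covers the reweighting of [14], which is a scalar in that case. Appendix C extends the example to the maximum norm, where a constant relative error requires $m=\Omega(d^{3/2})$ and $m=\Omega(d^{5/4})$, respectively.

Our second lower bound shows that the surrogate sketch itself needs the logarithm.

**Theorem 12.** *For all large $d$ and all $d\le\gamma\le\frac13d\log d$, there is a problem with uniform $p$ and $K\le d+1$, and a vector $u$ with $|r|_\infty\|u\|_{H^{-1}}\le1$, such that the estimate (1) satisfies*
$$|u^\top(\hat x-x^*)|\ge\tfrac15d^{-1/3}$$
*with probability at least $1/3$.*

## 6 Conclusion

We showed that surrogate sketching improves a single local estimate. From size $K\log K$ onward, its error in any fixed direction is as small as it would be under independent noise. Our results concern the sketch size and leave the cost of sampling $D$ unchanged. We do not know whether another unbiased row sampling scheme satisfies Theorem 1 at size $O(d_\lambda)$ for constant $q$ and $\delta$.

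## References

[1] N. Anari, Y. P. Liu, T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. FOCS, 2022.

[2] W. Chang, A. K. Kuchibhotla, A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.

[3] M. Dereziński, B. Bartan, M. Pilanci, M. W. Mahoney. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. arXiv:2007.01327.

[4] M. Dereziński, Z. Liao, E. Dobriban, M. W. Mahoney. Sparse sketches with small inversion bias. COLT, 2021.

[5] M. Dereziński, M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. NeurIPS, 2019.

[6] M. Dereziński, M. K. Warmuth. Reverse iterative volume sampling for linear regression. JMLR, 2018.

[7] M. Dereziński, M. K. Warmuth, D. Hsu. Unbiased estimators for random design regression. JMLR, 2022.

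[8] M. Duerinckx, F. Otto. Higher-order pathwise theory of fluctuations in stochastic homogenization. Stoch. PDE: Anal. Comp., 2020.

[9] A. K. Kuchibhotla, A. Rinaldo, L. Wasserman. Berry–Esseen bounds for projection parameters and partial correlations with increasing dimension. arXiv:2007.09751.

[10] A. Kulesza, B. Taskar. Determinantal point processes for machine learning. Found. Trends Mach. Learn., 2012.

[11] L. Liu, R. Mukherjee, W. K. Newey, J. M. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

[12] Y. Liu, F. Schäfer. Debiasing sketched ridge regression: a functional estimation perspective. arXiv:2611.41765.

[13] C. Niu, S. Garg, M. Dereziński, Z. Liao. Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955.

[14] C. Niu, Z. Liao, Z. Ling, M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.

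[15] E. Price, Z. Song, D. P. Woodruff. Fast regression with an $\ell_\infty$ guarantee. ICALP, 2017.

[16] K. Rhee. Exact calibration and sharp risk geometry for volume-sampled ridge regression. arXiv:2610.07721.

[17] K. Rhee, H. Byun, J. Seo. Contact geometry and covariance deficits in volume-sampled least squares. arXiv:2608.26877.

[18] E. Romanov, F. Zhang, M. Pilanci. Newton meets Marchenko–Pastur: massively parallel second-order optimization with Hessian sketching and debiasing. arXiv:2410.01374.

[19] J. A. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.

[20] S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. Ann. Statist., 1995.

[21] P. von Soosten, S. Warzel. Random characteristics for Wigner matrices. Electron. Commun. Probab., 2019.

[22] S. Wang, F. Roosta-Khorasani, P. Xu, M. W. Mahoney. GIANT: globally improved approximate Newton method for distributed optimization. NeurIPS, 2018.

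## A The Deletion Process

**Proof of Lemma 3.** Identify $X_t$ with its vector of multiplicities $N$. By [3] (Definition 2 and Appendices A and B), the union of $D$ and $\Pi_t$ is the determinantal design, which has law
$$\pi_t(N)=\det\big(Z_t(N)\big)\prod_i e^{-tp_i}\frac{(tp_i)^{N_i}}{N_i!}.$$
Upwards in time, the process is Markov and adds index $i$ at rate $p_i$. Its reversal is therefore Markov. By Bayes' rule and the matrix determinant lemma, it moves from $N$ to $N-\mathbf e_i$ at rate
$$p_i\,\frac{\pi_t(N-\mathbf e_i)}{\pi_t(N)}=\frac{N_i}t\,(1-h_i).$$

Let $P_i$ be the multiplicity of $i$ in $\Pi_t$. The Poisson identity $\mathbb E[P_iF(X_t)]=tp_i\,\mathbb E[F(X_t+\mathbf e_i)]$ and the same ratio give $\mathbb E[P_i\mid X_t]=N_i(1-h_i)$. Hence $\Pr(i\in D\mid X_t)=N_ih_i$, which is the second claim. ∎

Define the generator
$$\mathcal LF=-t\,\partial_tF+\sum_{j\in X}(1-h_j)\big(F(t,X-j)-F(t,X)\big).$$
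Given $X_T$, the reversed process on $[t_0,T]$ has finitely many states and bounded rates. By Dynkin's formula, $F(t,X_t)-\int_t^T\mathcal LF\,dt'/t'$ is a martingale as $t$ decreases. Its predictable quadratic variation is
$$\int_t^T\sum_j(1-h_j)\big(F(t',X_{t'}-j)-F(t',X_{t'})\big)^2\,\frac{dt'}{t'}.\tag{2}$$

We always start at a finite time $T$ and then let $T\to\infty$ with the data fixed. Since $X_T/T\to p$ in every $L^k$ and $\|Z_T^{-1}\|\le\kappa$, we have
$$y_T\to0\text{ in every }L^k,\qquad\mathbb E\,\Psi_T\to\|\rho\|_s^s.\tag{3}$$

A *stopped* process is frozen at the first moment when $\mathcal E_t$ fails, or immediately if $\mathcal E_T$ fails. Each of its jumps starts from a state with $Z_t\succeq\frac12I$. In such a state, because $\sum_kz_kz_k^\top\preceq tZ_t$,
$$|h_{jk}|\le h:=\frac{2K}t,\qquad\sum_kh_{jk}^2\le h_j\le h.\tag{4}$$

**Proof of Lemma 4.** Let $G=tZ_t=\sum_jz_jz_j^\top+t\Lambda$, so that $Gy_t=\sum_jz_j\rho_j-t\,\mathbb E_p[z\rho]$. Differentiating this equation with $X$ fixed, and then using it once more, gives
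$$-t\,\partial_ty_t=G^{-1}\big(t\Lambda y_t+t\,\mathbb E_p[z\rho]\big)=G^{-1}\sum_jz_j\hat\rho_j.\tag{5}$$
If $y'$ is the value after deleting $j$, then $(G-z_jz_j^\top)(y'-y_t)=-z_j\hat\rho_j$. The Sherman–Morrison formula gives $y'-y_t=-G^{-1}z_j\hat\rho_j/(1-h_j)$. These jumps, weighted by $1-h_j$, cancel (5). So $\mathcal Ly=0$, and the mean is zero by (3). ∎

**Proof of Lemma 5.** We use the matrix Bernstein inequality with intrinsic dimension [19, Theorem 7.7.1]. It concerns independent centered symmetric matrices $Y_l$ with $\lambda_{\max}(Y_l)\le L$ and $\sum_l\mathbb EY_l^2\preceq W$. For $x\ge\|W\|^{1/2}+L/3$,
$$\Pr\Big(\lambda_{\max}\Big(\sum_lY_l\Big)\ge x\Big)\le\frac{4\operatorname{tr}W}{\|W\|}\exp\Big(\frac{-x^2/2}{\|W\|+Lx/3}\Big).$$

Realize $\Pi_t$ as the limit of $R$ independent draws from $p$, each kept with probability $t/R$, as $R\to\infty$. Let $Y_l$ be the mean of the $l$th rank-one summand minus that summand. We may take $L=K$ and $W=tK(\mathbb E_p[zz^\top]+\mathbf e_1\mathbf e_1^\top)$. Then $tK\le\|W\|\le2tK$ and $\operatorname{tr}W/\|W\|\le2K$. With $x=t/4$, we find that
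$$\frac1t\sum_{j\in\Pi_t}z_jz_j^\top+\Lambda\succeq\tfrac34I$$
except with probability $8Ke^{-ct/K}$.

Apply this at the times $t_l=(3/2)^lt$ and take a union bound. For $t'\in[t_l,t_{l+1}]$, the multiset $X_{t'}$ contains $\Pi_{t_l}$, so $Z_{t'}\succeq\frac23\cdot\frac34I$. ∎

**Proof of Lemma 6.** Consider a state with $t\ge t_0$ and $Z_t\succeq\frac12I$. We have $\theta\le1$ and
$$h=\frac{\theta^2}{32s}\cdot\frac{t_0}t,\qquad|f_j|\le\theta M_j,\qquad|\hat\rho_j|\le2M_j.$$
By (5), $-t\,\partial_tf_k=\sum_jh_{jk}\hat\rho_j$. Deleting $j$ changes $f_k$ by $\delta_{jk}=-h_{jk}\hat\rho_j/(1-h_j)$, and
$$|\delta_{jk}|\le4hM_j,\qquad(1-h_j)\,\delta_{jk}^2\le8h_{jk}^2M_j^2.\tag{6}$$

Let $\varphi(x)=|x/\theta|^s$ and $R_{jk}=\varphi(f_k+\delta_{jk})-\varphi(f_k)-\varphi'(f_k)\delta_{jk}$. We compute $t\,\mathcal L\Psi$. Differentiating the factor $1/t$ contributes $\sum_kM_k^s$. Losing the summand of the deleted row contributes $-\sum_k(1-h_k)M_k^s$. For each pair $j\ne k$, the linear part of the jump cancels the corresponding term of the time derivative. What remains is
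$$t\,\mathcal L\Psi=\sum_kh_kM_k^s+\sum_k\varphi'(f_k)\,h_k\hat\rho_k+\sum_{j\ne k}(1-h_j)R_{jk}.$$

The first sum is at most $h\sum_kM_k^s$, and the second is at most $(2sh/\theta)\sum_kM_k^s$. For the third, Taylor's theorem and (6) give
$$(1-h_j)R_{jk}\le\frac{4s^2}{\theta^2}\,h_{jk}^2M_j^2\Big(M_k+\frac{4h}\theta M_j\Big)^{s-2}\le\frac{5s^2}{\theta^2}\,h_{jk}^2\,(M_j^s+M_k^s),$$
where we used $(1+4h/\theta)^s\le e^{1/8}$. Summing with (4), we obtain
$$\mathcal L\Psi\le\Big(h+\frac{2sh}\theta+\frac{10s^2h}{\theta^2}\Big)\Psi\le\Big(\frac1{64}+\frac1{16}+\frac{5s}{16}\Big)\frac{t_0}t\,\Psi\le s\,\frac{t_0}t\,\Psi.$$

Hence $U_t=e^{-st_0/t}\Psi_t$, once stopped, is a nonnegative supermartingale on $[t_0,T]$. We have $e^{-s}\Psi_t\le U_t\le\Psi_t$, and no stopping occurs on $\mathcal E_{t_0}$. The supermartingale inequality and Ville's maximal inequality, followed by (3), give the two claims. ∎

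## B Concentration and Limit Theorems

Throughout, $m\ge2K$, so $m/2\le\gamma\le m$. By homogeneity, we assume that $w=H^{-1/2}u$ is a unit vector. Then $u^\top\mathrm{err}(r)=w^\top y_\gamma$. We write $\sigma=|r|_\infty$.

**Proof of Theorem 7(a).** Take $t_0=\gamma$ and $s=4\log(\gamma q/\delta)\ge4$. For large $C$, the hypothesis implies $\gamma\ge64sK$. For each worker, stop $w^\top y_t$ when $\mathcal E_t$ fails or $\Psi_t$ exceeds $e^{2s}\sigma^s$. By Lemmas 5 and 6, no worker is stopped in $[\gamma,T]$ with probability at least $1-\delta/2$.

Before stopping,
$$|\hat\rho_j|\le2(t\Psi_t)^{1/s}\le20\,\sigma\,(t/\gamma)^{1/4}.$$
We also have $|w^\top Z_t^{-1}z_j|\le2\sqrt K$ and $\sum_j(w^\top Z_t^{-1}z_j)^2\le t\,w^\top Z_t^{-1}w\le2t$. By Lemma 4, the jumps are at most $C\sigma\sqrt K/\gamma$. By (2), the predictable quadratic variation is at most
$$\int_\gamma^\infty\frac{C\sigma^2}t\Big(\frac t\gamma\Big)^{1/2}\frac{dt}t\le\frac{C\sigma^2}\gamma.$$

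Freedman's inequality in continuous time [20] states the following. A martingale that starts at zero, with jumps at most $J$ and predictable quadratic variation at most $Q$, exceeds $x$ with probability at most $\exp(-x^2/(2Q+2Jx))$.

The workers almost surely have no common jumps, so we can apply this to the sum of their increments. With probability at least $1-\delta/2$, its absolute value is at most
$$C\sigma\Big(\sqrt{qL/\gamma}+\sqrt K\,L/\gamma\Big),\qquad L=\log(4/\delta).$$
The first term dominates because $KL\le\gamma$. Divide by $q$ and let $T\to\infty$. ∎

**Proof of Theorem 7(b).** Note that $|A\,\mathrm{err}(r)|_s^s=\sum_ip_i|z_i^\top y_\gamma|^s$. Let a superscript $-j$ mean that arrival $j$ is removed from the Poisson process. The Mecke formula gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E_\gamma}\sum_ip_i|z_i^\top y_\gamma|^s\Big]=\mathbb E\Big[\frac1\gamma\sum_{j\in\Pi_\gamma}\mathbf 1_{\mathcal E_\gamma^{-j}}\,|z_j^\top y_\gamma^{-j}|^s\Big].$$
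Adding a row can only increase each $Z_t$, so $\mathcal E_\gamma^{-j}\subseteq\mathcal E_\gamma$. Take $t_0=\gamma$ in Lemma 6. On $\mathcal E_\gamma$, (6) gives $|z_j^\top y_\gamma^{-j}|=|f_j+\delta_{jj}|\le2\theta M_j$. The right side is therefore at most $(2e\theta)^s\|\rho\|_s^s$. ∎

**Proof of Theorems 1 and 2.** Theorem 1 is Theorem 7(a) with $r=b-Ax^*$. For finite $s$, Theorem 2(a) follows from Theorem 7(b), Markov's inequality and Lemma 5.

For $s=\infty$, apply Theorem 7(a) to the $n$ vectors $u=a_i/\sqrt{p_i}$, which satisfy $\|u\|_{H^{-1}}^2\le K$, and take a union bound.

For Theorem 2(b), condition on the current iterate $x$. The next error is minus the average of $q$ independent copies of $\mathrm{err}(-A(x-x^*))$. Use the same union bound in each iteration, with failure probability $\delta/(nk)$ for each vector. ∎

**Proof of Theorem 8.** Let $v_i=w^\top z_i$ and $\phi_i=v_i\rho_i$. Then
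$$\xi=\frac1\gamma\sum_{j\in\Pi_\gamma}\phi_j-\mathbb E_p\phi,\qquad V=\|\phi\|_2^2,\qquad B_s=\|v\|_{s'}\|\rho\|_s\ge\|\phi\|_2.$$

If we use the function $v$ in place of $\rho$, the error is $w-Z_t^{-1}w$, so the local residuals are $\hat v_j=w^\top Z_t^{-1}z_j$. Thus Lemma 6 controls both factors in the jump $-\hat v_j\hat\rho_j/(t(1-h_j))$ of $w^\top y_t$.

Fix $t\ge\gamma$. Apply Lemma 6 with $t_0=t$ to $(\rho,s)$ and to $(v,s')$, and call the resulting quantities $M_j$ and $M_j'$. Put $\theta=8\sqrt{sK/t}$. Since $s'\le s$, on $\mathcal E_t$ we have
$$|\hat v_j\hat\rho_j-\phi_j|\le3\theta M_jM_j',\qquad\Big|\frac{\hat v_j\hat\rho_j}{1-h_j}-\phi_j\Big|\le8\theta M_jM_j'.\tag{7}$$
Hölder's inequality, applied to the sum and to the expectation, gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E_t}\,\frac1t\sum_{j\in X_t}(M_jM_j')^2\Big]\le e^4B_s^2.\tag{8}$$

Now let $Y_t=\frac1t\sum_{j\in X_t}\phi_j$ and $\phi(D)=\sum_{i\in D}\phi_i$. By Lemma 3, $\mathcal LY=\frac1t\sum_jh_j\phi_j=\frac1t\mathbb E[\phi(D)\mid X_t]$. Hence
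$$R_t=w^\top y_t-Y_t+\int_t^T\mathbb E[\phi(D)\mid X_{t'}]\,\frac{dt'}{t'^2}$$
is a martingale, with jumps $-\frac1t\big(\frac{\hat v_j\hat\rho_j}{1-h_j}-\phi_j\big)$. Applying (2), (7) and (8) to its stopped version, we get
$$\mathbb E\big[(R_\gamma-R_T)^2\mathbf 1_{\mathcal E_\gamma}\big]\le CsKB_s^2\int_\gamma^\infty\frac{dt}{t^3}\le\frac{CsKB_s^2}{\gamma^2}.$$

We have $Y_\gamma-\mathbb E_p\phi=\xi+\phi(D)/\gamma$. So, as $T\to\infty$, the difference $R_\gamma-R_T$ converges in $L^2$ to
$$w^\top y_\gamma-\xi-\int_\gamma^\infty\big(\phi(D)-\mathbb E[\phi(D)\mid X_t]\big)\frac{dt}{t^2}.$$
The integral has $L^2$ norm at most $\mathrm{Var}[\phi(D)]^{1/2}/\gamma$. The set $D$ is determinantal with marginal kernel $P=AH^{-1}A^\top$ [10]. The entrywise square of $P$ is positive semidefinite, so
$$\mathrm{Var}[\phi(D)]=\sum_i\ell_i\phi_i^2-\sum_{i,k}P_{ik}^2\phi_i\phi_k\le K\|\phi\|_2^2.$$
This proves the first claim. For the second, $\|v\|_2\le1$ and $\|v\|_\infty\le\sqrt K$ imply $\|v\|_{s'}\le K^{1/s}\le e$. ∎

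**Proof of Corollary 9.** Take $s=\max\{4,\log K\}$ in the first case and $s=4$ in the second. In both cases $B_s=O(\sqrt V)$, $sK/m\to0$ and $\Pr(\mathcal E_\gamma)\to1$. Theorem 8 gives $u^\top\mathrm{err}(r)=\xi+o_P(\sqrt{V/m})$.

In the first case $\|\phi\|_\infty=O(\sqrt{KV})$. In the second, Hölder's inequality gives $\|\phi\|_{20/9}=O(\sqrt V)$. Either bound implies Lindeberg's condition
$$\mathbb E_p\big[\phi^2\,\mathbf 1\{|\phi|>\epsilon\sqrt{\gamma V}\}\big]=o(V)\quad\text{for all }\epsilon>0.$$
Hence $\sqrt{\gamma/V}\,\xi\to\mathcal N(0,1)$. Truncating at $\epsilon\sqrt{\gamma V}$ and using Chebyshev's inequality also gives $\gamma^{-1}\sum_{j\in\Pi_\gamma}\phi_j^2=V(1+o_P(1))$.

The rows of $D$ add at most $KV/\gamma$ to this sum in expectation. Finally, $\hat V=\gamma^{-1}\sum_{j\in X_\gamma}\hat v_j^2\hat\rho_j^2$, and (7) and (8) give $\gamma^{-1}\sum_j(\hat v_j\hat\rho_j-\phi_j)^2=o_P(V)$. The triangle inequality shows that $\hat V/V\to1$. Since $\gamma/m\to1$, the result follows. ∎

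**Proof of Corollary 10.** We always have $|w^\top y_\gamma-\xi|\le2\kappa\sqrt K\sigma\,(|X_\gamma|/\gamma+1)$. The size $|X_\gamma|$ is a Poisson variable plus a sum of independent Bernoulli variables [10], with total mean $m$. So its $L^4$ norm is $O(m)$.

By Hölder's inequality and Lemma 5, the event $\mathcal E_\gamma^c$ contributes at most $C\kappa\sqrt K\sigma\Pr(\mathcal E_\gamma^c)^{1/4}\le\sigma/m$ to the $L^2$ norm. Together with Theorem 8, this gives
$$\|w^\top y_\gamma-\xi\|_{L^2}\le\eta:=C\sigma\sqrt{K\log K}/m.$$
Both variables are centered, and $\|\xi\|_{L^2}=\sqrt{V/\gamma}\le\sigma/\sqrt\gamma$. Therefore
$$\big|\gamma\,\mathrm{Var}[w^\top y_\gamma]-V\big|\le\gamma\eta\,\big(2\sigma/\sqrt\gamma+\eta\big)\le C\sigma^2\sqrt{K\log K/m}.$$
Take the supremum over unit vectors $w$. ∎

## C Proofs of the Lower Bounds

The examples below have few distinct rows. Splitting each row and its label into $R$ copies scaled by $R^{-1/2}$ makes $n$ as large as we wish, and changes neither $K$ nor the laws of the estimates.

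**Proof of Theorem 11.** Let $\lambda=1$, let $A$ be diagonal, and let $b=A\mathbf 1$. Set $A_{ii}^2=\frac12$ on the first half of the coordinates and $A_{ii}^2=2$ on the second half. Then $x_i^*=\ell_i$, which equals $\frac13$ and $\frac23$ respectively, and $r_i^2=\frac29$. Let $u_l^\top x$ be the average of $x$ over the $l$th half. Under both schemes $p_i\ge\frac2{3d}$. Hence $K\le d$, $|r|_\infty^2\le d/3$ and $\|u_l\|_{H^{-1}}^2\le2/d$.

Fix a coordinate and drop its index. It is sampled $N\sim\mathrm{Bin}(m,p)$ times, with mean $\mu=mp$, and
$$\hat x=\frac N{N+\lambda'\mu/A_{ii}^2}.$$
Put $\alpha=m/d_\lambda$ and $\beta=\ell/\mu$. Take $\lambda'=1-\eta$ with $\eta=O(1/\alpha)$. Define
$$\chi=\frac{\ell}{1-\eta(1-\ell)},\qquad\zeta=\chi\,\frac{N-\mu}\mu,\qquad\text{so that}\quad\frac{1-\hat x}{1-\ell}=\frac{1-\eta\chi}{1+\zeta}.$$

For large $\alpha$, the quantity $1+\zeta\ge1-\chi$ is bounded away from zero. Expand $1/(1+\zeta)$ with remainder $\zeta^6/(1+\zeta)$ and insert the binomial central moments. This gives
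$$\mathbb E\,\frac1{1+\zeta}=1+\frac{\chi^2}\mu+\frac{3\chi^4-\chi^3}{\mu^2}+O(\alpha^{-3}+m^{-1}).$$
Substituting $\chi=\ell(1+\eta(1-\ell))+O(\alpha^{-2})$, we obtain
$$\frac{\ell-\mathbb E\hat x}{\ell(1-\ell)}=\beta-\eta-(1-\ell)\eta^2+(2-3\ell)\beta\eta+(3\ell-1)\beta^2+O(\alpha^{-3}+m^{-1}).$$

We now choose $\eta$ for each scheme.

- For uniform sampling, $\beta=2\ell/\alpha$. With $\eta=1/\alpha$, the right side is $(2\ell-1)/\alpha+O(\alpha^{-2}+m^{-1})$.
- For leverage score sampling, $\beta=1/\alpha$. With $\eta=1/\alpha+1/(2\alpha^2)$, it is $(\ell-\frac12)/\alpha^2+O(\alpha^{-3}+m^{-1})$.

At this value of $\lambda'$, the mean error is thus at least $c\alpha^{-k}-C/m$ in direction $u_1$, and at most $-c\alpha^{-k}+C/m$ in direction $u_2$.

Each $\hat x_i$ is an increasing, $O(1/\mu)$-Lipschitz function of its count, and multinomial counts are negatively associated. Hence $\mathrm{Var}[u_l^\top\hat x]=O(1/m)$. By Chebyshev's inequality, both errors are within $C/\sqrt m$ of their means with probability at least $0.9$.

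For every sample, each $\hat x_i$ is nonincreasing in $\lambda'$. Lowering $\lambda'$ can only increase the first error, and raising it can only make the second more negative. So the bound holds for all $\lambda'$ at once. ∎

**The maximum norm.** Split the rows into $R$ copies as above, and append the two rows $\sqrt{d/R}\,u_l^\top$, with labels that make their residuals zero. This leaves $x^*$ unchanged and keeps $K=O(d)$. As $R\to\infty$, the probability of sampling a new row tends to zero, and the weights of the other rows converge to their former values.

Each new row satisfies $a_i/\sqrt{p_i}=\Theta(d)\,u_l$, while $|r|_\infty=\Theta(\sqrt d)$. For large $R$, with probability at least $0.8$, every $\lambda'$ therefore gives
$$\frac{|A(\hat x(\lambda')-x^*)|_\infty}{|r|_\infty}\ge c\sqrt d\,\Big(\frac dm\Big)^k-C\sqrt{\frac dm}.$$
A bounded ratio requires $m=\Omega(d^{1+1/(2k)})$.

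**Proof of Theorem 12.** Take $n=2d$ rows, indexed by $i\in[d]$ and a sign $\omega=\pm1$. With $u=\mathbf 1/d$, let
$$a_{i,\omega}=(\mathbf e_i+\omega u)/\sqrt n,\qquad b_{i,\omega}=\omega/\sqrt n.$$
As $\lambda\to0$ with $d$ and $\gamma$ fixed, $D$ converges in law to a set of $d$ rows with $\Pr(D)=\det(A_D)^2/\det(A^\top A)$. The estimate converges in law to the least squares solution on the sample. It suffices to prove the claims for this limit, with strict inequalities for the error, its probability and $|r|_\infty\|u\|_{H^{-1}}$.

At $\lambda=0$ we have $H=\frac1dI+uu^\top$ and $H^{-1}=dI-\frac12\mathbf 1\mathbf 1^\top$. It follows that
$$x^*=\tfrac12\mathbf 1,\qquad|r|_\infty=1,\qquad\|u\|_{H^{-1}}^2=\tfrac12,\qquad\ell_{i,\omega}/p_{i,\omega}=d+\omega.$$
Leverage scores decrease with $\lambda$, so $K\le d+1$ for all $\lambda>0$.

Let $\mathcal A$ be the event that $D$ contains exactly one row for each $i$. A given choice of signs, with average $\bar\omega$, has probability $2^{-d}(1+\bar\omega)^2/2$. So $\Pr(\mathcal A)\ge\frac12$, and on $\mathcal A$ the law of $D$ has density at most $2$ with respect to independent uniform signs. We may therefore derive bounds in probability under independent uniform signs.

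On $\mathcal A$, block $i$ contains $N_i=1+\mathrm{Poisson}(\alpha)$ rows, independently over $i$, where $\alpha=\gamma/d$. Let $\bar\omega_i$ be the average sign in block $i$, and define
$$\zeta=\frac1d\sum_i\bar\omega_i,\qquad W=\sum_iN_i(1-\bar\omega_i^2),\qquad B=\frac{d^2}{\sum_i1/N_i}.$$
If $u^\top x=\tau$, the residual of row $(i,\omega)$ is proportional to $(1-\tau)\omega-x_i$. Minimizing the sum of squares over all such $x$ gives
$$(1-\tau)^2W+B\big(\tau-(1-\tau)\zeta\big)^2.$$
Minimizing over $\tau$ then gives
$$u^\top\hat x=\frac{W/B+\zeta(1+\zeta)}{W/B+(1+\zeta)^2}.$$

We have $\mathbb E[N_i(1-\bar\omega_i^2)]=\alpha$ and $\mathbb E[\alpha/N_i]=1-e^{-\alpha}$. For $\alpha\ge1$, the variables $N_i/\alpha$ and $\alpha/N_i$ have bounded second moments. Chebyshev's inequality gives $\zeta=O_P(d^{-1/2})$ and $W/B=1-e^{-\alpha}+O_P(d^{-1/2})$, uniformly in $\alpha$. Thus, on $\mathcal A$,
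$$u^\top(x^*-\hat x)=\frac{e^{-\alpha}}{2(2-e^{-\alpha})}+O_P(d^{-1/2}).$$
The first term is at least $\frac14d^{-1/3}$. Hence the error exceeds $\frac15d^{-1/3}$ with probability at least $\frac12-o(1)$. ∎
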